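# Spurious Minima in Three-Parameter Serverless Autoscaling: Lower Bounds for Online Gradient Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kambale, Anselmi, Ardagna and Gaujal tune the stock level, reorder threshold and expiration rate of a serverless autoscaler with a stochastic gradient method, NSGD. Their theorem gives convergence to a stationary point, and they report that the cost is quasi-convex. We show that, in their Markov model, this guarantee cannot in general be strengthened to global or constant-factor optimality. For every concurrency limit $N\ge5$, suitable positive cost weights give a local minimum that is arbitrarily worse than the optimum. With weights ordered as in their experiments, the ratio can be arbitrarily close to $N$. In the sparse-traffic limit, where these latter examples lie, the cost has at most two valleys and the factor $N$ is sharp. With small steps and long episodes, NSGD started in a bad valley stays there with high probability. There are also instances and starting points from which tuning the stock level alone is nearly optimal, while tuning all three parameters loses a factor of order $N/\log N$. Finally, quasi-convexity fails for the constants of their experiments when only the arrival rate is lowered.**

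***Index Terms*—Autoscaling, serverless functions, stochastic gradient descent, local minima, lower bounds.**

## I. Introduction

A serverless platform starts function instances when requests need them and stops them after a period of inactivity. Idle instances consume energy, while missing instances force requests to wait for a *cold start*. An autoscaling policy balances these two costs through a few parameters.

Kambale et al. [1] propose to learn three such parameters during operation: a stock level $\theta_{stock}$, a reorder threshold $\theta_{idle}$ and an expiration rate $\theta_{exp}$. Their algorithm, NSGD, estimates the gradient of the stationary cost from transient observations. Their main theorem states that the iterates converge to a stationary point. To pass from a stationary point to a global minimum, they rely on the finding that the autoscaling cost is quasi-convex [1, Sec. V-C].

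### A. Contribution

We ask how far this guarantee can be improved: *how much worse than the best parameter vector can a locally optimal one be?* We work with the autoscaling chain of [1] itself, and we compare only parameter vectors of the same policy. A *trap* is a connected component of a sublevel set of the cost on which the cost stays bounded away from its optimum. Write $H_N=1+\frac12+\dots+\frac1N$. Our results are the following.

- For each $N\ge5$, traps can be arbitrarily worse than the optimum if any positive weights are allowed (Theorem 1). In these examples idle energy dominates the cost.
- With weights ordered as in [1], traps can be worse by any factor below $N$. For large $N$, this factor and the height of the surrounding barrier can both be arbitrarily large (Theorem 2 and Remark 2).
- In the sparse-traffic limit, each sublevel set has at most two components, and the supremum of the ratio over all traps is exactly $N$ (Theorem 3).
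- With small steps and long episodes, NSGD is unlikely ever to leave a trap. On suitable instances it loses any factor below $N/H_N$ from a starting point at which single-parameter learning succeeds (Theorem 4).
- With the constants of the experiments in [1] and a lower arrival rate, there is a trap that costs at least 44% more than the optimum (Proposition 1).

### B. Organization

Section II discusses earlier work. Sections III and IV describe the system and the policy. Section V states the main results, and Section VI treats the experimental constants. Section VII concludes. The proofs of the theorems are in the appendices.

## II. Related Work

### A. Review of Autoscaling and Policy Landscapes

The Markov model of per-request autoscaling goes back to Mahmoudi and Khazaei [3]. Anselmi et al. [2] add a batch size and learn it by a Kiefer–Wolfowitz scheme. They assume a unique minimizer, and strong convexity for their rate. The three-parameter policy is due to [1]. The gap between simple server allocation policies and optimal ones is studied in [4], whereas our question concerns the gap inside one policy class.

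With random initialization times, starting many servers shortens the wait for the first. This effect is known from bulk setup policies [5] and from inventory systems with random lead times [6]. It creates one of our two valleys.

Bhandari and Russo [7] give conditions under which policy gradient has no suboptimal stationary points, covering finite-horizon base-stock control. They also show that a restricted policy class can have bad local minima. It is likewise classical that the cost of an $(s,S)$ inventory policy need not be quasi-convex; see [8].

### B. Positioning of This Work

Those negative examples concern other models and do not decide the question for the policy of [1]. To our knowledge, neither a trap for this policy nor a bound on its cost was known. The difficulty is that a barrier must block every route through a three-dimensional parameter space, and no formula for the stationary law is available. We use level-crossing inequalities to bound the cost on an entire plane of parameters.

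The passage from the landscape to the algorithm adapts the ODE method for nonsmooth problems [9], [10] and the idea of lock-in [11]. We include its proof but do not claim that method as new.

## III. System Description

There are $N$ function instances. In state $x=(x_1,x_2,x_3,x_4)$, there are $x_1$ idle instances, $x_2$ busy instances, $x_3$ initializing instances and $x_4$ waiting jobs. The other instances are cold. Let
$$M=x_1+x_2+x_3,\qquad J=x_2+x_4$$
be the numbers of live instances and of jobs. States satisfy $M\le N$, $x_4\le x_3$ and $x_1x_4=0$. The unit vectors are denoted by $e_i$.

Jobs arrive as a Poisson process of rate $\lambda$. Services end at total rate $\mu x_2$ and initializations at total rate $\beta x_3$. In both cases the instance takes a waiting job if there is one, and becomes idle otherwise. The cost rate is that of [1, Eq. (7)]:
$$C(x)=\sum_{i=1}^4w_ix_i+w_{rej}\,\mathbb I_{\{J=N\}},$$
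with positive weights. We call the weights *ordered* if $\max(w_1,w_2)\le w_3\le w_4\le w_{rej}$, as in the experiments of [1].

## IV. Auto-scaling Policy

Let $\theta=(\theta_{stock},\theta_{idle},\theta_{exp})$, and abbreviate $\sigma=\theta_{stock}$ and $\xi=\theta_{exp}$. At each arrival, $\theta_{stock}$ and $\theta_{idle}$ are rounded to neighboring integers $S$ and $s$, independently and without bias. Policy 1 of [1] then acts as follows.

- If $J=N$, the job is rejected.
- If $J<N$ and $x_1=0$, the job waits and $\min(1+S,N-M)$ cold instances are launched.
- If $x_1>0$, the job takes an idle instance. If the number $x_1'=x_1-1$ that remain is below $s$, then $\min((S-x_1'-x_3)^+,N-M)$ cold instances are launched.

Each idle instance turns cold at rate $\xi$.

**Remark 1.** *Where the pseudocode and the transition matrix of [1] differ, we follow the pseudocode. Rejections follow rule A3 and Eq. (7) of [1].*

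The parameter set is $\Theta=[0,N]^2\times[0,\bar\xi]$, where $\bar\xi\ge1$ is arbitrary and fixed. From any state, at most $2N$ arrivals and initializations lead to $Ne_2$, whatever the rounding outcomes. Hence the stationary law $\pi$ is unique. The cost $c(\theta)=\mathbb E\,C(x)$ is continuous on $\Theta$. It is also rational without poles on each closed cell cut out by integer values of the two thresholds. Let $c^*=\min_\Theta c$.

The number of instances launched from the empty state is $n=\min(1+S,N)$. Expectations involving $n$ refer to the rounding, and those involving $x$ refer to $\pi$. Define
$$g(\sigma)=\frac{\mathbb E\,n}{\mathbb E\,H_n}.$$
For $\sigma=m-1+p$, with $m<N$ an integer and $p\in[0,1]$, we have $g=(m+p)/(H_m+p/(m+1))$. Its derivative in $p$ is positive. Thus $g$ increases from $1$ to $N/H_N$ on $[0,N-1]$ and is constant afterwards.

## V. Limits of Local Learning

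### A. Traps

**Definition 1.** *A trap at level $L$ is a connected component $T$ of $\{\theta:c(\theta)<L\}$ with $\inf_Tc>\inf c$. Its ratio is $\inf_Tc/\inf c$, and its depth is $L/\inf_Tc$.*

A quasi-convex function has no traps. Every trap in $\Theta$ contains a local minimizer of cost $\inf_Tc$, and every path leaving it reaches cost $L$. The definition excludes flat regions that can be left at no extra cost. It is also unaffected by smoothing or rescaling the parameters through a homeomorphism.

### B. Arbitrary Weights

**Theorem 1.** *For every $N\ge5$ and $R>1$, there are rates $\lambda,\mu,\beta$ and positive weights for which $c$ has a trap of ratio at least $R$.*

The proof is in Appendix B. It shows that faster expiration can *increase* the mean number of idle instances. If the pool empties and initialization is slow, the jobs that arrive in the meantime launch all $N$ instances. The weights in this example are not ordered, and we make no claim about the depth of the trap.

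### C. Ordered Weights

Most serverless applications are invoked rarely [12]. For such an application the policy has two sensible settings.

- *Keep warm:* launch one instance and let it expire slowly.
- *Race:* launch many instances at each request, use the first one that is ready, and let all of them expire quickly.

Intermediate batches are too large to keep and too small to make the race short. The next theorem quantifies this.

**Theorem 2.** *Fix $N\ge2$, rates $\mu,\beta>0$ and $b\in(1,N^2/H_N)$ with $b\ne N$. Take*
$$w_1=w_2=w_3=1,\qquad w_4=b\beta/\lambda,\qquad w_{rej}=2w_4. \tag{1}$$
*Let $\sigma^*\in(0,N-1)$ be the unique solution of $g(\sigma)=b\,\mathbb E[1/n]$, and let $L=g(\sigma^*)$. As $\lambda\to0$, the weights are ordered and $c$ has a trap at level $L-o(1)$.*

1. *If $b<N$, the trap lies in $\{\sigma<\sigma^*\}$, its least cost tends to $1$, and its ratio tends to $N/b$.*
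2. *If $b>N$, the trap lies in $\{\sigma>\sigma^*\}$, its least cost tends to $b/N$, and its ratio tends to $b/N$.*

The proof is in Appendix C. Varying $b$ gives keep-warm traps with ratio arbitrarily close to $N$, and racing traps with ratio arbitrarily close to $N/H_N$.

**Remark 2.** *Take $m=\lfloor N^{1/3}\rfloor$ and $b=m^2/H_m$, with $N$ large. The limiting depth is $m/H_m$ and the limiting ratio is $NH_m/m^2$. Both diverge with $N$. Appendix C shows that they still diverge under any unbiased rounding into $\{0,\dots,N\}$ whose law is continuous in its argument and whose error is bounded independently of $N$.*

### D. A Matching Bound in Sparse Traffic

The instances (1) belong to the following regime, in which idle energy and cold-start costs remain comparable as requests become rare.

**Assumption 1** (Sparse traffic)**.** *The values $N\ge2$, $\mu$, $\beta$, $w_1=1$ and $w_2$ are fixed. As $\lambda\to0$, we have $\lambda w_3/\beta\to a\ge0$ and $\lambda w_4/\beta\to b>0$, and $\lambda w_{rej}$ stays bounded.*

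Put $f(\sigma)=a\,\mathbb E\,n+b\,\mathbb E[1/n]$ and $f^*=\min f$.

**Theorem 3.** *Under Assumption 1, $c(\sigma,\theta_{idle},\lambda\zeta)$ converges to a function $c_0(\sigma,\theta_{idle},\zeta)$ on $[0,N]^2\times(0,\infty)$, with the following properties.*

1. *Its infimum is $c_0^*=\min(1,f^*)$.*
2. *Each set $\{c_0<L\}$ has at most two components, and it is connected if $L>Nc_0^*$.*
3. *Every trap of $c_0$ has ratio less than $N$. The supremum of these ratios over $a$ and $b$ equals $N$.*

The proof is in Appendix D. Its main step shows that $\theta_{idle}$ can always be lowered to zero without raising $c_0$, provided the expiration rate is lowered with it.

### E. Consequences for NSGD

Let $\Pi$ clip each coordinate to its range in $\Theta$. In episode $k$, NSGD draws $u_k$ uniformly from $\{-1,1\}^3$. At each of the two points $\Pi(\theta_k\pm\delta_ku_k)$, it runs the uniformized chain for $K$ blocks of $\tau_k=\lceil\tau\log(k+1)\rceil$ steps. Let $\hat c_k^\pm$ be the average cost at the ends of these blocks. The update is
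$$\theta_{k+1}=\theta_k-\gamma_k\,\frac{\hat c_k^+-\hat c_k^-}{2\delta_k}\,u_k. \tag{2}$$
The *single-parameter* version perturbs and updates only $\theta_{stock}$, the parameter learned in [2].

Call a schedule *$\kappa$-small* if
$$\sum_k\gamma_k=\infty,\qquad \sup_k\delta_k\le\kappa,\qquad \sum_k\gamma_k^2/\delta_k^2\le\kappa.$$
Any schedule satisfying [1, Eq. (4)] becomes $\kappa$-small after finitely many terms are dropped.

**Theorem 4.** *Let $\eta\in(0,1)$. In each setting below there are $\tau_0,\kappa>0$ such that, for all $\tau\ge\tau_0$, all $K\ge1$ and all $\kappa$-small schedules, each conclusion holds with probability at least $1-\eta$.*

1. *Take any instance, any trap $T$ and any $\theta_1\in T$. Then $\Pi\theta_k\in T$ for all $k$.*
2. *Fix $N\ge2$, $\mu,\beta>0$ and $1<R<N/H_N$. There are an arrival rate, ordered weights and a point $\theta_1$ from which NSGD satisfies $c(\Pi\theta_k)\ge Rc^*$ for all $k$, whereas the single-parameter version satisfies $c(\Pi\theta_k)\le(1+\eta)c^*$ for all large $k$.*

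The proof is in Appendix E. In part 2, the starting point has a large batch and slow expiration. The single-parameter method can only shrink the batch, which leads to the good valley. The joint method removes the surplus instances by speeding up expiration, and so enters the racing trap.

## VI. Evaluation at the Experimental Constants

The experiments of [1] use $N=50$, $\mu=1$, $\beta=0.1$ and $(w_1,w_2,w_3,w_4,w_{rej})=(2,1,5,100,200)$, with a time unit of 10 ms. We keep these values and set $\lambda=1/360$, that is, one request every 3.6 seconds.

**Proposition 1.** *For this instance the following bounds hold. Hence $c$ is not quasi-convex, and it has a trap of ratio at least $1.44$.*

| Parameters | Cost |
|---|---|
| $\theta_{stock}=0.3$, any $\theta_{idle},\theta_{exp}$ | at least $2.25$ |
| $\theta_{stock}\le0.3$, any $\theta_{idle},\theta_{exp}$ | at least $1.99$ |
| $\theta=(0,0,1/4500)$ | at most $2.21$ |
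| $\theta=(4,0,1)$ | at most $1.38$ |

*Proof.* We apply Lemma 1 of Appendix A, with $\alpha=11/360$. For $\sigma\le0.3$ we have $2\le w_1g\le52/23<w_3$, and
$$\lambda w_4\,\mathbb E\frac1{n\beta+\lambda}\ge100\Big(\frac{0.7}{37}+\frac{0.3}{73}\Big)>2.30>\frac{52}{23}.$$
Part (ii) gives $c\ge\frac{359}{360}w_1g$. Since $w_1g(0.3)=52/23$, the first two rows follow.

By part (i), rejections cost less than $10^{-6}$. For the third row, parts (i) and (iv) and $x_4\le x_3$ bound the remaining cost by
$$\Big(2+\frac{105}{450}\Big)\frac{36}{35}\Big(\frac{25}{27}+\frac5{144}\Big)+\frac1{360}<2.2096.$$
For the fourth row $n=5$, and parts (i) and (iii) bound it by
$$\frac{10}{360}+\frac1{360}+\frac{25}{36}+100\Big(\frac1{180}+\alpha^2\Big)<1.375.$$
The component of $\{c<2.25\}$ containing $(0,0,1/4500)$ lies in $\{\sigma<0.3\}$. Its ratio is at least $1.99/1.38>1.44$. ∎

The arrival rates simulated in [1] are much higher than this one, so Proposition 1 does not contradict those measurements.

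## VII. Conclusion

For the three-parameter autoscaler, local optimality gives no approximation guarantee under arbitrary positive weights once $N\ge5$. Under ordered weights it gives none better than a factor $N$, and this factor is exact in the sparse-traffic limit. In that limit only the keep-warm and racing valleys exist, which suggests starting a learner once in each.

Two questions remain open. We do not know whether the factor $N$ bounds all traps under ordered weights outside the sparse-traffic limit. We also do not know whether traps exist at the loads simulated in [1].

## Appendix A: Stationary Bounds

**Lemma 1.** *Let $\xi>0$ and $\alpha=\lambda/\beta+\lambda/\mu$.*

*(i) We have $\xi\,\mathbb Ex_1=\beta\,\mathbb Ex_3\le\lambda\,\mathbb En$ and $\mathbb Ex_2\le\lambda/\mu$. Moreover, $J$ is stochastically dominated by a Poisson variable of mean $\alpha$.*

*(ii) For every $\theta_{idle}$,*
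$$c\ge\min\Big\{w_1g,\ \lambda w_4\,\mathbb E\frac1{n\beta+\lambda}\Big\}-w_1g\frac\lambda\mu-(w_1g-w_3)^+\frac{\lambda N}\beta .$$
*By continuity, this also holds at $\xi=0$.*

*(iii) If $n$ is deterministic, then $\mathbb Ex_4\le\lambda/(n\beta)+\alpha^2$.*

*(iv) If $\sigma=0$ and $\lambda<\beta$, then*
$$\mathbb Ex_1\le\frac1{1-\lambda/\beta}\Big(\frac\lambda{\lambda+\xi}+\frac{\lambda^2}{\mu\xi}\Big).$$

*Proof.* (i) In stationarity, instances are launched, finish initializing and expire at the same rate. Each arrival launches at most $n$ of them. Services end at rate at most $\lambda$.

For the last claim, select waiting jobs uniformly at random, which does not change the chain. Each then leaves the queue at rate at least $\beta x_3/x_4\ge\beta$. Sojourn times can therefore be coupled below independent sums of two exponentials of rates $\beta$ and $\mu$. So $J$ is dominated by the population of an $M/G/\infty$ queue of load $\alpha$.

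(ii) Let $U_k$ be the rate at which $M$ jumps from below $k$ to at least $k$. Since $M$ decreases only through single expirations,
$$U_k=\xi\,\mathbb E[x_1;M=k]. \tag{3}$$
Call an arrival *triggering* if it finds $x_1\le s$. This event does not depend on $S$. A triggering arrival that finds $M<n$ raises $M$ to at least $n$. Indeed, the new value is $\min(M+1+S,N)$ if $x_1=0$, and $\min(x_2+1+S,N)$ otherwise. Other arrivals launch nothing.

Suppose $n$ equals $m+1$ with probability $p$ and $m$ otherwise. For $k\le m$, $U_k$ is the rate of triggering arrivals that find $M<k$. Hence
$$U_1\le\dots\le U_m,\qquad U_{m+1}\ge pU_m.$$
Put $\nu_k=\mathbb P(n\ge k)$. Then $U_k/\nu_k$ is nondecreasing on $\{k\ge1:\nu_k>0\}$. The sequence $1-g/k$ is increasing, and $\sum_k\nu_k(1-g/k)=0$ by the definition of $g$. It is positive wherever $\nu_k=0$. Chebyshev's sum inequality therefore gives $\sum_kU_k(1-g/k)\ge0$.

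Write $z=\mathbb P(M=0)$. By (3),
$$\mathbb Ex_1\ge g\,\mathbb E[x_1/M;M>0]\ge g\,(1-z-\mathbb Ex_2-\mathbb Ex_3).$$
The state $(0,0,j,1)$ is entered at rate at least $\lambda z\,\mathbb P(n=j)$, and its exit rate is at most $j\beta+\lambda$. Thus
$$\mathbb Ex_4\ge\lambda z\,\mathbb E\frac1{n\beta+\lambda}.$$
Insert both bounds into $c$ and use (i). The main terms form a convex combination, with weights $1-z$ and $z$, of the two entries of the minimum.

(iii) The set $\{x_4=1,x_2=0\}$ is entered only by an arrival that leaves $x_3\ge n$. It is left at rate at least $n\beta$, so its probability is at most $\lambda/(n\beta)$. The other states contribute at most $\mathbb E[J;J\ge2]\le\alpha^2$.

(iv) Equation (3) with $k=1$ reads $\lambda z=\xi\pi(e_1)$. As $z+\pi(e_1)\le1$, we get $\pi(e_1)\le\lambda/(\lambda+\xi)$. When $\sigma=0$, instances are launched one at a time and only when $x_1=0$. Summing (3) over $k\ge2$ gives
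$$\xi\,\mathbb E[x_1;M\ge2]\le\lambda\,\mathbb P(x_1=0,M\ge1)\le\lambda\Big(\frac\lambda\mu+\frac\xi\beta\,\mathbb Ex_1\Big).$$
Divide by $\xi$, add $\pi(e_1)$ and solve for $\mathbb Ex_1$. ∎

## Appendix B: Proof of Theorem 1

Set $t=1/(200N^2)$, $\beta=1$ and $\lambda=1/t$, and let $\mu\to\infty$. Implied constants depend only on $N$. We study $I(\theta)=\mathbb Ex_1$ for all $\xi\ge0$, and choose the weights and the time unit at the end.

**Step 1: a lower bound for $\xi\le t$.** Let $0<\xi\le t$ and $W=x_1+x_2$. The process $W$ moves by unit steps. It crosses between $j-1$ and $j$, in each direction, at rate $V_j=\xi\,\mathbb E[x_1;W=j]$.

Consider an entrance into $\{W=0\}$. With probability at least $(1+Nt)^{-N}$, $N$ arrivals precede the next completed initialization, and then $x_3=N$. Given this, all $N$ initializations finish before any expiration with probability at least $(1+Nt)^{-N}$. So $W$ climbs directly to $N$ with probability at least $1-2N^2t=0.99$. Hence $V_j\ge0.99V_1$ for all $j\le N$.

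Since $N\ge5$ and $\frac13+\frac12+\frac35=\frac{43}{30}$,
$$I-2\,\mathbb E[x_1/W;W>0]=\sum_{j=1}^N\Big(1-\frac2j\Big)\frac{V_j}\xi\ge0.41\,\frac{V_1}\xi .$$
A visit to $\{W=0\}$ lasts at most $1/\lambda+1/\beta\le2$ on average, so $\mathbb P(W=0)\le2V_1$. Therefore $\mathbb E[x_1/W;W>0]\ge1-2V_1-\lambda/\mu$. As $4\xi\le0.01$, we obtain, for all values of the thresholds,
$$I\ge2-\frac{2\lambda}\mu+0.4\,\frac{V_1}\xi . \tag{4}$$

**Step 2: a barrier at $\xi=t$.** Let $\xi=t$ and $\mu\ge1$. In the absence of arrivals, at most $3N$ transitions empty the system, and each occurs at rate at least $t$. Thus the system is empty after one time unit with a probability bounded below in terms of $N$ alone. Also $V_1\ge U_1=\lambda\,\mathbb P(M=0)$. By (4), there is $d=d(N)>0$ such that
$$I\ge2+d-2\lambda/\mu\quad\text{on the whole plane }\xi=t. \tag{5}$$

**Step 3: a point below the barrier.** Take $\theta^\circ=(0,0,\mu^{-3/2})$. The launch rate equals $\xi I=O(\xi)$. Hence $\mathbb Ex_3=O(\xi)$ and $\mathbb P(J\ge1)=O(1/\mu)$. We use three balance relations.

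- The balance of $(J-1)^+$ gives $\mu\,\mathbb P(x_2\ge2)\le\lambda\,\mathbb P(J\ge1)$. So $\mathbb P(x_2\ge2)=O(\mu^{-2})$.
- The quantity $Jx_3$ increases only at arrivals, at mean rate at most $\lambda\,\mathbb Ex_3+N\xi I$. Services decrease it at mean rate $\mu\,\mathbb E[x_2x_3]$. So $\mathbb E[x_2x_3]=O(\xi/\mu)$.
- An arrival in state $e_2$ launches an instance, so $\pi(e_2)=O(\xi)$. Balance at $e_2$ gives $\lambda\pi(e_1)\le(\lambda+\mu)\pi(e_2)=O(\mu\xi)$. Hence $\mathbb P(W=0)\le2V_1\le2\xi(\pi(e_1)+\mathbb Ex_3)=O(\mu^{-2})$.

A state with $x_1=0$ and $M\ge2$ has $x_2\ge2$, or $x_2x_3\ge1$, or $W=0$. Summing (3) over $k\ge3$ gives
$$\mathbb E[x_1;M\ge3]\le\frac\lambda\xi\,\mathbb P(x_1=0,M\ge2)=O(\mu^{-1/2}).$$
Thus $I(\theta^\circ)\le2+O(\mu^{-1/2})$.

**Step 4: the trap.** Fix $\mu$ so large that $\mu^{-3/2}<t$, $I(\theta^\circ)<2+d/3$, the right side of (5) exceeds $2+2d/3$, and $I\ge1$ whenever $\xi\le t$. At $\xi'=2R\lambda$, Lemma 1(i) gives $I(0,0,\xi')\le1/(2R)$.

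Take $w_1=1$, and take the other weights so small that they contribute less than $\min(d/3,1/(2R))$ in every state. The component of $\{c<2+2d/3\}$ containing $\theta^\circ$ lies in $\{\xi<t\}$, where $c\ge1$. On the other hand, $c(0,0,\xi')\le1/R$. Finally, divide all rates by $\xi'$. This preserves stationary laws and places both points in $\Theta$. ∎

## Appendix C: Proofs of Theorem 2 and Remark 2

Here $f=b\,\mathbb E[1/n]$ decreases strictly from $b$ to $b/N$ on $[0,N-1]$, while $g$ increases strictly from $1$ to $N/H_N$. So $\sigma^*$ exists and is unique, and $L>\max(1,b/N)$.

Lemma 1(ii) gives $c\ge\min(g,f)-O(\lambda)$ uniformly on $\Theta$. Therefore
$$c+O(\lambda)\ \ge\ \begin{cases}1&\text{if }\sigma<\sigma^*,\\ L&\text{if }\sigma=\sigma^*,\\ b/N&\text{if }\sigma>\sigma^*.\end{cases} \tag{6}$$
Rejections cost at most $w_{rej}\alpha^2=O(\lambda)$, because $N\ge2$. Parts (i), (iii) and (iv) of Lemma 1, with $x_4\le x_3$, give
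$$c(0,0,\lambda^{3/2})\le1+O(\sqrt\lambda),\qquad c(N,0,1)\le b/N+O(\lambda). \tag{7}$$
At a level $L-O(\lambda)$, the plane $\sigma=\sigma^*$ separates the components containing these two points. Their least costs tend to $1$ and $b/N$, and $c^*\to\min(1,b/N)$. This proves Theorem 2. ∎

For Remark 2, the choice $b=m^2/H_m$ gives $\sigma^*=m-1$ and $L=m/H_m$.

Now consider another rounding as in the remark, with error at most an integer $r$. Unbiasedness forces $S=0$ at $\sigma=0$ and $S=N$ at $\sigma=N$, so (7) still holds. If $n\ge m'$ surely, the proof of Lemma 1(ii) applies with $\nu_k=\mathbb I_{\{k\le m'\}}$ and $g=m'/H_{m'}$. Up to $O(\lambda)$, the cost is thus at least
$$\min\Big\{\frac{m-r}{H_{m-r}},\frac b{m+r}\Big\}\sim\frac m{H_m}$$
on the plane $\sigma=m-1$. For smaller $\sigma$ it is at least $\min\{1,b/(m+r)\}$, which equals $1$ for large $N$. Both the depth and the ratio again diverge. ∎

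## Appendix D: Proof of Theorem 3

Let $\nu_k=\mathbb P(n\ge k)$ and $r_k=\mathbb P(s\ge k)$. Define a probability vector $(q_0,\dots,q_N)$ by
$$q_k=q_0\,\frac{\nu_k}{k\zeta}\prod_{j=1}^{k-1}\Big(1+\frac{r_j\nu_j}{j\zeta}\Big),\qquad k\ge1. \tag{8}$$

**Lemma 2.** *Under Assumption 1, $c(\sigma,\theta_{idle},\lambda\zeta)$ converges to*
$$c_0=(1+a\zeta)\sum_kkq_k+b\,q_0\,\mathbb E[1/n]. \tag{9}$$
*The convergence is in $C^1$ on each closed cell of the thresholds, for $\zeta$ in any compact subinterval of $(0,\infty)$.*

*Proof.* Call the states $ke_1$, $0\le k\le N$, *quiet*. Divide the rows of the generator at quiet states by $\lambda$. On each cell, the resulting generator is polynomial in $(\lambda,\sigma,\theta_{idle},\zeta)$. Every state leads to the empty state, even at $\lambda=0$. So its stationary law $\tilde\pi$ is smooth up to $\lambda=0$.

The original law $\pi$ is proportional to $\tilde\pi$ on quiet states and to $\lambda\tilde\pi$ elsewhere. At $\lambda=0$, states with $J\ge2$ are transient, so their $\tilde\pi$-mass is $O(\lambda)$ in $C^1$. Since $\lambda C$ is bounded, they do not contribute in the limit. On the other non-quiet states, $\lambda C(x)\to\beta(ax_3+bx_4)$. This proves convergence in $C^1$.

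To identify the limit, observe the chain with $\lambda=0$ on quiet states only. It moves from $k$ to $k-1$ at rate $k\zeta$. It moves from $k$ to $\max(k,n)$ at rate $r_k$, where $r_0=1$. Its level-crossing equations are
$$k\zeta q_k=\nu_k\sum_{j<k}r_jq_j,$$
with solution (8). Instances are launched at rate $\zeta\sum_kkq_k$, and each initializes for a mean time $1/\beta$. Jobs find the system empty at rate $q_0$, and each then waits a mean time $\mathbb E[1/(n\beta)]$. This gives (9). ∎

**Step 1: removing the reorder threshold.** Suppose $\theta_{idle}\in[j-1,j]$. Then $r_i=1$ for $i<j$, $r_j=\theta_{idle}-j+1$, and $r_i=0$ for $i>j$. The sum $\sum_{k\ge1}q_k/q_0$ is nondecreasing in $r_j$. As a function of $\zeta$, it decreases strictly from $\infty$ to $0$. We can therefore lower $r_j$ to zero while keeping $q_0$ fixed, with $\zeta$ varying continuously and never increasing.

Along this path $q_1,\dots,q_j$ do not decrease, since their expressions in (8) do not involve $r_j$. For $k>j$, the $q_k$ are a common multiple of $\nu_k/k$. The total mass is fixed, so none of them increases. Hence $\sum_kkq_k$ does not increase, and by (9) neither does $c_0$.

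Repeating this joins any point to the plane $\theta_{idle}=0$, with $\sigma$ fixed and $c_0$ nonincreasing.

**Step 2: the two valleys.** On that plane, (8) and (9) give
$$c_0(\sigma,0,\zeta)=\frac{g(\sigma)\,\mathbb EH_n+\zeta f(\sigma)}{\mathbb EH_n+\zeta}. \tag{10}$$
This is monotone in $\zeta$. It tends to $g$ as $\zeta\to0$ and to $f$ as $\zeta\to\infty$, uniformly in $\sigma$. With Step 1, it shows that $c_0\ge\min(g,f)$ everywhere, and part 1 follows.

Let $\sigma_f$ minimize $f$. Since $an+b/n$ is convex in $n$, $f$ does not increase as $\sigma$ moves towards $\sigma_f$. Define two components of $\{c_0<L\}$:

- for $L>1$, $A_L$ contains $(0,0,\zeta)$ for all small $\zeta$;
- for $L>f^*$, $B_L$ contains $(\sigma_f,0,\zeta)$ for all large $\zeta$.

Take a point of the plane with $c_0<L$. If $g(\sigma)\le f(\sigma)$, make $\zeta$ sufficiently small and then move $\sigma$ to $0$. This path stays in the sublevel set, so the point lies in $A_L$. Otherwise, make $\zeta$ sufficiently large and move $\sigma$ to $\sigma_f$, which shows that the point lies in $B_L$. So there are at most two components.

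**Step 3: the ratio.** Suppose there are two, so that $L>\max(1,f^*)$. No $\sigma$ satisfies $\max(g(\sigma),f(\sigma))<L$, because the line $(\sigma,0,\cdot)$ would then join $A_L$ to $B_L$. Applying this at $\sigma=0$ and at $\sigma_f$ gives
$$L\le f(0)=a+b\le Nf^*,\qquad L\le g(\sigma_f)\le N/H_N.$$
Thus $L\le Nc_0^*$, which proves part 2. A trap requires two components, and its least cost is below $L$. Its ratio is therefore below $N$.

Finally, take $a=0$ and $1<b<N$. The bounds (6) hold for $c_0$ with no error term, because $c_0\ge\min(g,f)$. Together with (10), they give a trap of ratio $N/b$. Letting $b\downarrow1$ proves part 3. ∎

## Appendix E: Proof of Theorem 4

Let $F=c\circ\Pi$. It is Lipschitz, and it is smooth on each closed cell of a finite rectangular grid in $\mathbb R^3$. The grid values are $0,\dots,N$ for the thresholds and $0,\bar\xi$ for the expiration rate. If $\theta^{(j)}$ is not a grid value, then $\partial_jF$ is continuous near $\theta$, because tangential derivatives agree on the common faces of adjacent cells.

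Define
$$G_\delta(\theta)=\mathbb E_u\Big[\frac{F(\theta+\delta u)-F(\theta-\delta u)}{2\delta}\,u\Big].$$
Its $j$th coordinate is an average of central differences in direction $j$. It is thus an average of values of $\partial_jF$ within sup-distance $\delta$ of $\theta$. In particular, $|G_\delta|\le A$ for a constant $A$.

Write (2) as $\theta_{k+1}=\theta_k-\gamma_kG_{\delta_k}(\theta_k)+E_k$. Call the sequence an *$\varepsilon$-orbit* if $\theta_1\in\Theta$, all $\gamma_k$ and $\delta_k$ are at most $\varepsilon$, and all partial sums of the $E_k$ have norm at most $\varepsilon$. Interpolate it linearly to a path $\theta(t)$, giving step $k$ duration $\gamma_k$. The same definitions and the next two lemmas apply to the single-parameter version.

**Lemma 3.** *For every $\varepsilon,\eta>0$ there are $\tau_0,\kappa>0$ such that, for $\tau\ge\tau_0$ and any $\kappa$-small schedule, the iterates form an $\varepsilon$-orbit with probability at least $1-\eta$.*

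*Proof.* The uniformized chain has a self-loop at $Ne_2$. It is therefore in that state after $2N$ steps with a probability bounded below, uniformly over $\Theta$ and over initial states. So it mixes at a uniform geometric rate $\rho<1$.

It follows that $|E_k|=O(\gamma_k/\delta_k)$, and that the conditional mean of $E_k$ given the past is $O(\rho^{\tau_k}\gamma_k/\delta_k)$. Choose $\tau_0$ with $2\tau_0\log(1/\rho)>1$, so that $\sum_k\rho^{2\tau_k}$ is bounded. By Cauchy–Schwarz, the norms of the conditional means sum to $O(\sqrt\kappa)$. The remaining martingale has total variance $O(\kappa)$. Doob's inequality completes the proof. ∎

**Lemma 4.** *For $L_1<L_2$ and all sufficiently small $\varepsilon$, an interpolated $\varepsilon$-orbit that has $F\le L_1$ at some time has $F<L_2$ at all later times.*

*Proof.* Call a point *critical* if $\partial_jF=0$ for each of its coordinates that is not a grid value. By Sard's theorem on each of the finitely many open faces, some $\ell\in(L_1,L_2)$ is not the value of $F$ at a critical point.

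The orbits are uniformly bounded for $\varepsilon\le1$, since the $j$th coordinate of $G_\delta$ vanishes more than $\delta$ outside the $j$th parameter range. They also satisfy $|\theta(t)-\theta(t')|\le A|t-t'|+2\varepsilon$.

Suppose the claim fails for a sequence of orbits with $\varepsilon\to0$. On each, consider the first time that $F$ reaches $\ell$ after being at most $L_1$. The climb takes at least a fixed time $h>0$. By Arzelà–Ascoli, along a subsequence, the last $h$ time units of the climb converge uniformly to a Lipschitz path $y$. It satisfies $F(y)\le\ell$, with equality at its end.

When $y_j$ is not a grid value, $\dot y_j=-\partial_jF(y)$. At almost every other time, $\dot y_j=0$. Hence $\frac d{dt}F(y)=-|\dot y|^2$ almost everywhere. It follows that $F(y)\equiv\ell$ and that $y$ rests at a critical point. This contradicts the choice of $\ell$. ∎

**Part 1.** Apply Lemmas 3 and 4 with $L_1=c(\theta_1)$ and with $L_2$ the level of $T$. The continuous path $\Pi\theta(t)$ stays in $\{c<L_2\}$, and so it stays in $T$.

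**Part 2.** Use the weights (1) with $R<b/N<N/H_N$. By Appendix C, $c^*\to1$ as $\lambda\to0$, and $c\ge Rc^*$ on $\{\sigma>\sigma^*\}$ for small $\lambda$. Fix $\sigma_0\in(\sigma^*,N-1)$, so that $f(\sigma_0)<L<g(\sigma_0)$. By (10), we can choose $0<\zeta_0<\zeta_1$ such that:

- $c_0(0,0,\zeta_0)<1+\eta/2$, and $\partial_\sigma c_0(\cdot,0,\zeta_0)>0$ on each closed cell of $[0,N-1]$;
- $c_0(\sigma_0,0,\zeta_1)<L$, and $\partial_\zeta c_0(\sigma_0,0,\cdot)<0$.

Start both algorithms at $\theta_1=(\sigma_0,0,\lambda\zeta_0)$. We first fix $\lambda$ small and then take $\varepsilon$ small. By Lemma 3, it suffices to treat $\varepsilon$-orbits.

*Single-parameter version.* By Lemma 2, $\partial_\sigma c(\cdot,0,\lambda\zeta_0)$ is bounded below by a positive constant on the cells of $[0,N-1]$. The orbit therefore descends to $\sigma\le\varepsilon$ in finite time, and its cost there is at most $1+\eta/2$. Lemma 4 keeps the cost below $(1+\eta)c^*$ afterwards.

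*Three-parameter version.* By Lemma 2, there are constants $d,v,B>0$ and $L_1<L_2<L$, independent of small $\lambda$ and with $d<\sigma_0-\sigma^*$, that have the following property. On the box
$$|\sigma-\sigma_0|\le d,\qquad|\theta_{idle}|\le d,\qquad\lambda\zeta_0/2\le\xi\le2\lambda\zeta_1,$$
we have $\partial_\xi F\le-v/\lambda$, the other two partial derivatives are bounded by $B$, and $F\le L_1$ wherever $\xi\ge\lambda\zeta_1$.

While the orbit is in this box and away from its boundary, $\xi$ drifts upwards at speed at least $v/\lambda$. It needs time at most $\lambda^2\zeta_1/v+O(\varepsilon)$ to reach $\lambda\zeta_1$. Meanwhile each threshold moves by at most $B\lambda^2\zeta_1/v+O(\varepsilon)$, which is less than $d/2$. So the orbit reaches a point with $F\le L_1$ without leaving the box.

By Lemma 4, $F<L_2$ from then on. By (6), the cost on the plane $\sigma=\sigma^*$ exceeds $L_2$ for small $\lambda$. The orbit therefore never meets that plane, and $c(\Pi\theta_k)\ge Rc^*$ for every $k$. ∎
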